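\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\wghts}{\mathbf{Weight}}
\newcommand{\mets}{\mathbf{Met}}
\newcommand{\cuts}{\mathbf{Cut}}
\newcommand{\graphs}{\mathbf{Graph}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sle}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\opn}[1]{\left\Vert #1\right\Vert_{\mathrm{op}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Functorial Approximation by Cut Metrics}
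\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Culbertson, Guralnik and Stiller showed that no functorial projection has the cut metrics as its image. We ask how well metrics can be approximated by cut metrics when the approximation must be functorial but need not be a projection. Without functoriality, Bourgain's theorem gives distortion $O(\log n)$ on $n$ points. We prove that the least distortion of a functor on spaces with at most $n$ points is $n-(\kappa+o(1))\sqrt n$, where $\kappa=1.8751\ldots$ is the first positive root of $\cos\kappa\cosh\kappa=-1$. Single-linkage, with distortion $n-1$, can therefore be improved, but only in the second-order term. A cut-valued functor defined on spaces of all sizes is a reparametrization of single-linkage. If only injective maps must be respected, we construct a functor with Euclidean values and distortion $O(n^{2/3})$. Polynomial distortion remains necessary, even for a rule that merely preserves the pointwise order on the metrics of a fixed set.
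\end{abstract}

\maketitle

\section{Introduction}

Many methods of data analysis replace a given dissimilarity with a simpler one, from which structure can be read off. Hierarchical clustering produces an ultrametric. Buneman's construction \cite{buneman} produces a tree metric, and the split decomposition of Bandelt and Dress \cite{bd} extracts a weighted family of bipartitions. All three outputs are cut metrics, that is, metrics that embed isometrically in $\ell_1$. Two largely separate lines of research have examined how good such a replacement can be.

The first is concerned with consistency. Following the axiomatic work of Jardine and Sibson \cite{js}, Carlsson and M\'emoli \cite{cm} required a clustering method to be a functor with respect to non-expansive maps, and characterized single-linkage in these terms. Culbertson, Guralnik, Hansen and Stiller \cite{cghs} found many more functors once clusters may overlap. Culbertson, Guralnik and Stiller \cite{cgs} then classified the idempotent contracting functors, or projections, by their images, which they call clustering domains. A clustering domain is closed under pointwise maxima, and they deduced that neither the tree metrics nor the cut metrics form one.

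The second is concerned with accuracy. Bourgain \cite{bourgain} proved that every metric on $n$ points is within a factor $O(\log n)$ of a Euclidean metric, and hence of a cut metric. Linial, London and Rabinovich \cite{llr} showed that this is optimal. Single-linkage loses a factor of $n-1$.

The obstruction in \cite{cgs} applies to functors that fix every cut metric, and an approximation scheme has no need to do that. In this paper we therefore ask: \emph{what is the least distortion of an arbitrary functor from metric spaces with at most $n$ points to cut metrics?} We have not found the question in the literature. Our main result, Theorem~\ref{thm:main}, is that the answer is
\[
 n-(\kappa+o(1))\sqrt n,\qquad \kappa=1.8751\ldots,
\]
where $\kappa$ is the least positive root of $\cos\kappa\cosh\kappa=-1$, the frequency equation of a beam clamped at one end. The bound is attained by an explicit functor. That functor depends on $n$, as it must: a single cut-valued functor on spaces of all sizes is single-linkage up to a change of scale (Theorem~\ref{thm:rigid}).

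For comparison, the best bound we can extract from earlier work is $n-\Theta(\log n)$. The projection to $q$-metrics (see \cite[Section 3.3]{cgs}) has distortion $(n-1)^{1-1/q}$; compare Mendel and Naor \cite[Corollary 11]{mn-transforms}. By a theorem of Deza and Maehara \cite{dm}, its values are Euclidean once $q$ exceeds a constant multiple of $n$.

In the last section we restrict the morphisms, as is done in \cite{cm,cgs}. Surjective maps alone still force linear distortion. For injective maps we obtain distortion $19n^{2/3}$, and prove a lower bound of order $n^{0.16}$; the exact exponent in this variant remains open. The lower bound shows that there is no order-preserving version of Bourgain's theorem.

\subsection{Functors and Distortion}
We use the language of \cite{cgs}. A \defn{weight} on a finite non-empty set $X$ is a symmetric function $u\colon X\times X\to[0,\infty)$ vanishing on the diagonal. A \defn{metric} is a weight satisfying the triangle inequality, so distinct points may be at distance zero. With non-expansive maps as morphisms, these form categories $\wghts$ and $\mets$. The subscript $\le n$ restricts to spaces with at most $n$ points.

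A \defn{cut metric} is a non-negative combination of the metrics $|1_A(x)-1_A(y)|$, $A\subseteq X$. Cut metrics on $X$ form a closed convex cone $\cuts_X$ inside the set $\mets_X$ of all metrics on $X$. They are preserved by pullback, and they include ultrametrics, tree metrics and Euclidean metrics. Every cut metric $u$ is of \defn{negative type}:
\[
 \sum_{x,y}b_xb_y\,u(x,y)\le0\quad\text{whenever}\quad\sum_xb_x=0 .
\]
By Schoenberg's theorem \cite{schoenberg}, a weight is of negative type exactly when it is the square of a Euclidean metric. See \cite{dl} for these facts.

\begin{definition}
A \defn{fibered functor} $\F$ on a subcategory of $\wghts$ assigns to each object $(X,u)$ a weight $\F u$ on $X$, in such a way that every morphism $(X,u)\to(Y,v)$ of the subcategory is non-expansive from $(X,\F u)$ to $(Y,\F v)$. All our functors are fibered. We say that $\F$ has \defn{distortion} at most $D$ if
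\[
 d/D\le\F d\le d
\]
for every metric $d$ in its domain. Let $D_n$ be the infimum of the distortions of cut-valued functors on $\mets_{\le n}$.
\end{definition}

\begin{example}[Single-linkage]
A \defn{chain} from $x$ to $y$ is a sequence $x=x_0,\dots,x_N=y$. Its \defn{steps} are the numbers $u(x_{i-1},x_i)$, and it is \defn{simple} if its points are distinct. Let $\sle u(x,y)$ be the minimum over such chains of the largest step. Then $\sle$ is a functor with ultrametric values, and it shows that $D_n\le n-1$.
\end{example}

\section{Functors on Graphs: Rigidity}\label{sec:graphs}

Let $\graphs$ be the full subcategory of $\mets$ formed by connected graphs $G$ with their path metrics $d_G$. Its morphisms are the maps sending adjacent vertices to adjacent or equal vertices. Write $P_L$ for the path on $\{0,\dots,L\}$.

\begin{definition}
The \defn{profile} of a functor $\F$ on $\graphs_{\le n}$ is the function $\varphi(L)=\F d_{P_L}(0,L)$, for $0\le L\le n-1$.
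\end{definition}

\begin{lemma}\label{lem:profile}
The profile is non-decreasing, and $\F d_G=\varphi\circ d_G$ for all $G\in\graphs_{\le n}$.
\end{lemma}
\begin{proof}
Let $d_G(x,y)=L$. A geodesic is a morphism $P_L\to G$ taking $(0,L)$ to $(x,y)$. The map $z\mapsto\min\{d_G(x,z),L\}$ is a morphism $G\to P_L$ taking $(x,y)$ to $(0,L)$. Hence $\F d_G(x,y)=\varphi(L)$. Collapsing an edge of $P_{L+1}$ gives $\varphi(L)\le\varphi(L+1)$.
\end{proof}

On graphs, then, a functor is a metric transform. As in \cite{dm}, such transforms can be tested on complete bipartite graphs. We sharpen the test by thickening some of the vertices.

\begin{lemma}\label{lem:double}
Suppose that the values of $\F$ are of negative type. Fix an integer $r\ge1$ and put $g(L)=\varphi(L)-(1-1/r)\varphi(1)$ for $L\ge1$. Then
\begin{enumerate}
\item[(i)] $g(2L)\le\frac m{m-1}\,g(L)$ whenever $m\ge2$ and $m^2L+2mr\le n$;
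\item[(ii)] $g(KL)\le K^2g(L)$ whenever $K\ge1$ and $KL+(K+1)r\le n$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $A,B$ are finite families of points in Euclidean space with centroids $c_A,c_B$, then
\begin{equation}\label{eq:centroid}
 |c_A-c_B|^2=\EE|a-b|^2-\tfrac12\EE|a-a'|^2-\tfrac12\EE|b-b'|^2,
\end{equation}
where $a,a'\in A$ and $b,b'\in B$ are independent and uniform.

Given a graph with some marked vertices, replace each marked vertex by $r$ mutually adjacent copies, which inherit its adjacencies. Apply $\F$ and represent the result by squared Euclidean distances. By Lemma~\ref{lem:profile} and \eqref{eq:centroid}, two marked vertices at distance $\ell\ge1$ yield two centroids at squared distance $g(\ell)$.

For (i), subdivide each edge of $K_{m,m}$ into $L$ edges and mark the $2m$ original vertices. Applying \eqref{eq:centroid} to the two families of $m$ centroids gives $0\le g(L)-(1-1/m)g(2L)$. For (ii), mark the multiples of $L$ in $P_{KL}$ and apply the triangle inequality to the centroids. In each case the thickened graph has at most $n$ vertices.
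\end{proof}

When there is no bound on the number of points, this already determines the functor. Let $\Delta_2^s$ be the two-point space with distance $s$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\F$ be a functor on $\wghts$ or on $\mets$ with values of negative type. Then there is a non-decreasing function $\theta$ such that
\[
 \F u(x,y)=\theta\big(\sle u(x,y)\big)
\]
for all objects $(X,u)$ and all $x\ne y$ in $X$. In particular, all values of $\F$ are ultrametrics.
\end{theorem}
\begin{proof}
Let $\theta(s)$ be the distance in $\F(\Delta_2^s)$; it is non-decreasing by functoriality. Put $s=\sle u(x,y)$. There is a morphism $(X,u)\to\Delta_2^s$ separating $x$ from $y$. Indeed, for $s>0$ we may split $\{z:\sle u(x,z)<s\}$ from its complement, and for $s=0$ any separating map will do. Thus $\F u(x,y)\ge\theta(s)$.

For a connected graph $G$, define a weight $u_G$ as follows. If the domain is $\mets$, take $u_G=s\,d_G$. If it is $\wghts$, take $s$ on edges and $\max u$ on all other pairs of distinct vertices. In both cases $G\mapsto\F u_G$ is a functor on $\graphs$, whose profile has $\varphi(1)=\theta(s)$. Lemma~\ref{lem:double}(i), with $r=1$ and $m\to\infty$, gives $\varphi(2L)\le\varphi(L)$. Hence $\varphi(L)=\theta(s)$ for all $L\ge1$. A chain from $x$ to $y$ with $L$ steps, each at most $s$, is a morphism $(P_L,u_{P_L})\to(X,u)$. Therefore $\F u(x,y)\le\varphi(L)=\theta(s)$.
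\end{proof}

In the terminology of \cite{cgs}, a sieving functor whose associated weights are cut metrics produces only dendrograms, whether or not it is stationary. With at most $n$ points available, the same argument shows that the profile is nearly constant on a long initial interval. We will use the identities
\begin{equation}\label{eq:numbers}
 \sum_{i\ge1}(1+i^2)^2\,2^{-i}=163,\qquad
 \prod_{i\ge1}(1+i^{-2})=\frac{\sinh\pi}{\pi}<4 .
\end{equation}
Each term of the sum is less than $22$.

\begin{lemma}\label{lem:flat}
There is an absolute constant $C$ such that, for large $n$, every functor on $\graphs_{\le n}$ with values of negative type satisfies
\[
 \varphi(L)\le(1+Cn^{-3/4})\,\varphi(1)\qquad\text{for all }L\le 2n/3 .
\]
\end{lemma}
\begin{proof}
Take $r=\lfloor n^{3/4}\rfloor$ and choose $k$ with $163\cdot2^k\le n<326\cdot2^k$. For $i=k,\dots,1$, apply Lemma~\ref{lem:double}(i) with $L=2^{k-i}$ and $m=1+i^2$. This is permitted because $m^2L\le22\cdot2^k\le n/7$ and $mr=o(n)$. We obtain $g(2^k)\le4g(1)=4\varphi(1)/r$.

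Let $K$ be the least integer with $K2^k\ge2n/3$. Then $K\le218$ and $K2^k\le2n/3+n/163$. Lemma~\ref{lem:double}(ii) gives $\varphi(K2^k)\le(1+4K^2/r)\varphi(1)$, and $\varphi$ is non-decreasing.
\end{proof}

\section{The Optimal Distortion}\label{sec:main}

Any significant improvement on single-linkage must thus come from pairs near opposite ends of a chain through most of the space. We now determine how much can be gained there. Throughout this section $W$ and $D$ are positive integers with
\[
 D=n-1-W .
\]
Both bounds will be governed by the Hankel matrix
\[
 T_W=\big((W-i-j)_+\big)_{0\le i,j<W}.
\]

\begin{lemma}\label{lem:beam}
As $W\to\infty$, we have $\opn{T_W}=(\kappa^{-2}+o(1))W^2$.
\end{lemma}
\begin{proof}
Consider the compact self-adjoint operator $Tf(s)=\int_0^1(1-s-t)_+f(t)\,dt$ on $L^2[0,1]$. Rounding $s$ and $t$ down to multiples of $1/W$ changes its kernel by at most $2/W$ and gives an operator of norm $\opn{T_W}/W^2$. So it suffices to show that $\opn T=\kappa^{-2}$.

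We have $(Tf)''(s)=f(1-s)$ and $Tf(1)=(Tf)'(1)=0$. Hence $y=T^2f$ is the unique solution of
\[
 y''''=f,\qquad y(1)=y'(1)=y''(0)=y'''(0)=0 .
\]
For $k>0$, the solutions of $y''''=k^4y$ satisfying the conditions at $0$ are $a(\cosh ks+\cos ks)+b(\sinh ks+\sin ks)$. The conditions at $1$ can be met non-trivially exactly when
\[
 0=(\cosh k+\cos k)^2-(\sinh^2k-\sin^2k)=2+2\cos k\cosh k .
\]
The largest eigenvalue of $T^2$ is therefore $\kappa^{-4}$.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
Fix $c>\kappa$ and let $W=\lfloor c\sqrt n\rfloor$. For large $n$, no functor on $\mets_{\le n}$ with values of negative type has distortion at most $D$.
\end{proposition}
\begin{proof}
Suppose that $\varphi$ is the profile of such a functor. Put $h(0)=0$ and $h(L)=\varphi(L)/\varphi(1)-1\ge0$ for $L\ge1$. Since $\varphi(1)\le1$ and $\varphi(L)\ge L/D$,
\[
 h(n-1-i-j)\ge(W-i-j)_+/D\qquad(0\le i,j<W).
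\]
Negative type on $P_{n-1}$ says that
\begin{equation}\label{eq:path}
 \sum_{x,y}b_xb_y\,h(|x-y|)\le\sum_xb_x^2\quad\text{whenever}\quad\sum_xb_x=0 .
\end{equation}

Let $f$ be a non-negative unit eigenvector of $T_W$ for the eigenvalue $\opn{T_W}$, and let $\sigma=\sum_if_i\le\sqrt W$. Let $J$ be the set of integers in $[n/3,2n/3]$. Put $b_i=b_{n-1-i}=f_i$ for $i<W$, put $b=-2\sigma/|J|$ on $J$, and put $b=0$ elsewhere.

The right side of \eqref{eq:path} is $2+4\sigma^2/|J|=2+o(1)$. On the left, pairs from opposite ends contribute at least $2\opn{T_W}/D$. The only negative terms pair a point of $J$ with a point near an end. Such pairs are at distance at most $2n/3$, so by Lemma~\ref{lem:flat} these terms have total size at most $8\sigma^2Cn^{-3/4}=o(1)$. Hence $\opn{T_W}/D\le1+o(1)$. By Lemma~\ref{lem:beam} this ratio tends to $c^2/\kappa^2>1$, a contradiction.
\end{proof}

\subsection{An extremal functor}

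\begin{definition}
For a chain $\gamma$ in $(X,u)$ with steps $s_1,\dots,s_N$, put
\[
 \norm\gamma=\max\Big\{\max_is_i,\ \frac1D\sum_is_i\Big\}.
\]
Let $\V_Du(x,y)$ be the minimum of $\norm\gamma$ over all chains from $x$ to $y$, with $\V_Du(x,x)=0$.
\end{definition}

Deleting loops does not increase $\norm\gamma$, so the minimum is attained by a simple chain. A morphism carries a chain to a chain whose steps are no larger, so $\V_D$ is a functor on $\wghts$. One-step chains give $\V_Du\le u$, and the triangle inequality gives $\V_Dd\ge d/D$ for metrics. Thus $\V_D$ has distortion at most $D$.

Linking two points by a chain with bounded steps and bounded total length was suggested in \cite[Section 3.1]{cghs}, and $\V_D$ is the hierarchical form of that rule. What we have to prove is that its values are cut metrics for suitable $D$. We begin by decomposing them into perturbations of equilateral metrics.

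\begin{definition}
Let $v$ be a weight on $Z$ that is positive off the diagonal. A simple chain $\gamma$ joining distinct points $x,y$ is \defn{taut} if $\norm\gamma=\V_Dv(x,y)$ and all its steps are strictly less than $\norm\gamma$. An \defn{excess matrix} for $v$ is a symmetric $Z\times Z$ matrix $H$ with zero diagonal in which every non-zero entry has the form
\[
 H_{xy}=N_{xy}/D-1,
\]
where $N_{xy}$ is the number of steps of some taut chain $\gamma_{xy}$ from $x$ to $y$.
\end{definition}

The steps of a taut chain sum to $D\norm\gamma$, so there are more than $D$ of them. In particular, excess matrices have non-negative entries.

\begin{lemma}\label{lem:decomp}
For any $(X,u)$, the weight $\V_Du$ is a finite non-negative combination of pullbacks of weights $1_{x\ne y}+H_{xy}$, where $H$ is an excess matrix for some weight on a quotient of $X$.
\end{lemma}
\begin{proof}
Write $u^t=(u-t)_+$ for $t\ge0$. There are finitely many simple chains, so $t\mapsto\V_D(u^t)$ is continuous and piecewise affine with finitely many pieces. It vanishes for large $t$. Hence $\V_Du=\int_0^\infty\rho_t\,dt$, where $-\rho_t$ is the right derivative. It suffices to show that each $\rho_t$ is a pullback of the stated form.

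Fix $t$. Let $Z$ be the quotient of $X$ by the equivalence relation generated by $u(x,y)\le t$. For distinct classes $A,B$ put
\[
 v(A,B)=\min_{a\in A,\,b\in B}u(a,b)-t>0 .
\]
For $s\ge0$ the quotient map $(X,u^{t+s})\to(Z,v^s)$ is non-expansive. Conversely, every chain in $Z$ lifts, with any prescribed endpoints in its first and last classes, to a chain having the same steps and some additional zero steps. So $\V_D(u^{t+s})$ is the pullback of $\V_D(v^s)$.

Now let $x\ne y$ in $Z$. Some simple chain $\gamma$ is optimal for $v^s$ for all small $s\ge0$. Suppose that with respect to $v$ it has $N$ steps, with maximum $M$ and sum $S$. For small $s$,
\[
 \V_D(v^s)(x,y)=\max\{M-s,\ (S-Ns)/D\}.
\]
If $M<S/D$, then $\gamma$ is taut for $v$ and the rate of decrease at $s=0$ is $N/D$. If $M>S/D$, the rate is $1$. If $M=S/D$, then $N\ge D$ because $S\le NM$, and the rate is again $1$.
\end{proof}

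\subsection{Excess matrices}
For the path $P_{n-1}$ with $n$ large, the excess matrix obtained in this way consists of two copies of $T_W/D$, linking the two ends. We show that no other space does worse. In this subsection assume that
\begin{equation}\label{eq:small}
 D-2W\ge(n-1)/2 .
\end{equation}
Fix an excess matrix $H$ for $(Z,v)$, where $|Z|\le n$, and write $\tau=\V_Dv$. Call a pair \defn{active} if $H_{xy}\ne0$. For an active pair let $k_{xy}$ be the number of points of $Z$ not on $\gamma_{xy}$. Since $N_{xy}\le n-1-k_{xy}$,
\begin{equation}\label{eq:entry}
 0<H_{xy}\le(W-k_{xy})/D .
\end{equation}
In particular, $k_{xy}<W$.

\begin{lemma}\label{lem:bip}
There is a partition $Z=Z_-\sqcup Z_+$ such that every active pair has one point in each part.
\end{lemma}
\begin{proof}
We may assume that there is an active pair. Choose one with $\tau$ minimal, and let $\gamma_0=(z_0,\dots,z_N)$ be its chain. For each $x$ that belongs to an active pair, choose such a pair $\{x,x'\}$ with $\tau(x,x')$ minimal. Follow $\gamma_{xx'}$ from $x$ until it first meets $\gamma_0$, say at $z_{p(x)}$. This takes fewer than $W$ steps, since $\gamma_0$ omits fewer than $W$ points.

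Let $\{x,y\}$ be active. Joining the two initial segments along $\gamma_0$ gives a chain from $x$ to $y$ with at most $2W+|p(x)-p(y)|$ steps. By our minimal choices, each step is strictly less than $\tau(x,y)$. If there were at most $D$ steps, the norm of this chain would be less than $\tau(x,y)$, which is impossible. Thus $|p(x)-p(y)|>D-2W\ge(n-1)/2$. As $0\le p\le n-1$, we may take $Z_-=\{x:p(x)<(n-1)/2\}$.
\end{proof}

The next proof is a dimension count in the style of the skew two-families theorem \cite{frankl,alon}.

\begin{lemma}\label{lem:count}
Let $A\subseteq Z_-$, $B\subseteq Z_+$ and $k\ge0$. The number of active pairs $(x,y)\in A\times B$ with $k_{xy}\le k$ is at most
\[
 \#\{(i,j):\ 0\le i<|A|,\ \ 0\le j<|B|,\ \ i+j\le k\}.
\]
\end{lemma}
\begin{proof}
Identify the points of $Z$ with distinct real numbers. To each pair being counted, attach the polynomial
\[
 Q_{xy}(s,t)=\prod_{a\in A\setminus\gamma_{xy}}(s-a)\prod_{b\in B\setminus\gamma_{xy}}(t-b).
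\]
It has degree less than $|A|$ in $s$, degree less than $|B|$ in $t$, and total degree at most $k$. It therefore suffices to show that these polynomials are linearly independent.

For $(x',y')\in A\times B$, we have $Q_{xy}(x',y')\ne0$ exactly when $x'$ and $y'$ both lie on $\gamma_{xy}$. If they do, and $(x',y')\ne(x,y)$, then they are joined by a proper subchain of $\gamma_{xy}$. Its steps are less than $\tau(x,y)$, and their sum is less than $D\tau(x,y)$ because $v$ is positive. Hence $\tau(x',y')<\tau(x,y)$.

Given a non-trivial linear relation, choose a pair with non-zero coefficient and with $\tau$ maximal, and evaluate at that pair. Exactly one term is non-zero, a contradiction.
\end{proof}

\begin{proposition}\label{prop:excess}
The matrix $H$ satisfies
\[
 \opn H\le\frac{\opn{T_W}}D,\qquad
 \sum_{x,y}H_{xy}^2\le\frac{2W^4}{D^2},\qquad
 \max_x\sum_yH_{xy}^2\le\frac{W^3}{D^2}.
\]
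\end{proposition}
\begin{proof}
Summing Lemma~\ref{lem:count} over $k=0,\dots,W-1$ and using \eqref{eq:entry} gives
\[
 \sum_{x\in A,\,y\in B}H_{xy}\le\frac1D\sum_{0\le i<|A|,\ 0\le j<|B|}(W-i-j)_+ .
\]
Let $f$ and $g$ be non-negative vectors on $Z_-$ and $Z_+$, with decreasing rearrangements $f^*$ and $g^*$ indexed from $0$. Take $A=\{f>a\}$ and $B=\{g>b\}$ and integrate over $a,b>0$. We get
\[
 \sum_{x\in Z_-,\,y\in Z_+}f_xg_yH_{xy}\le\frac1D\sum_{i,j}f_i^*g_j^*(W-i-j)_+\le\frac{\opn{T_W}}D\,|f|\,|g| .
\]
The $Z_-\times Z_+$ block of $H$ has non-negative entries, so this bounds its operator norm. By Lemma~\ref{lem:bip}, that norm equals $\opn H$.

Lemma~\ref{lem:count} with $k=W-1$ also shows that there are at most $W^2$ unordered active pairs, and at most $W$ containing a given point. Every entry is at most $W/D$, and the other two bounds follow.
\end{proof}

\subsection{From negative type to cuts}
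If $\opn H\le1$, then $1_{x\ne y}+H_{xy}$ is of negative type. Taking signs of Gaussian variables would produce a cut metric, but with a constant factor lost in $H$, and hence in $\kappa$. The two other bounds in Proposition~\ref{prop:excess} let us avoid this loss. The proof combines Krivine's sine transform \cite{krivine} with Lindeberg's replacement method (see \cite{chatterjee}).

\begin{lemma}\label{lem:round}
For all $\delta\in(0,1)$ and $C>0$ there is an $\eta>0$ with the following property. If $H$ is a symmetric matrix with zero diagonal such that
\[
 \opn H\le1-\delta,\qquad\sum_{x,y}H_{xy}^2\le C,\qquad\max_x\sum_yH_{xy}^2\le\eta^2,
\]
then $1_{x\ne y}+H_{xy}$ is a cut metric.
\end{lemma}
\begin{proof}
Let $Z$ be the index set, and let $\mathcal K$ be the convex set of matrices $\EE\,\sigma\sigma^{\top}$, where $\sigma$ is a random element of $\{\pm1\}^Z$. It suffices to show that $I-H\in\mathcal K$, for then $1_{x\ne y}+H_{xy}=2\Pr(\sigma_x\ne\sigma_y)$. Implied constants below depend only on $\delta$ and $C$.

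First, $I+E\in\mathcal K$ whenever $E$ is symmetric with zero diagonal and $\opn E\le\frac12$. Indeed, the operator norm is submultiplicative for entrywise products, so the matrix $S_{xy}=\sin(\pi E_{xy}/2)$ has norm at most $\sinh(\pi/4)<1$. The signs of a centered Gaussian vector with covariance $I+S$ have correlations $\frac2\pi\arcsin S_{xy}=E_{xy}$ for $x\ne y$.

Next we treat the large eigenvalues of $H$. Put $\beta=\delta/2$. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of absolute value at least $\beta/4$, so that $r\le16C/\beta^2$. Let $U$ have corresponding orthonormal eigenvectors as its columns. Its rows $U_x\in\RR^r$ satisfy $\sum_k\lambda_k^2U_{xk}^2\le(H^2)_{xx}\le\eta^2$, and so
\begin{equation}\label{eq:rows}
 |U_x|\le4\eta/\beta,\qquad\sum_x|U_x|^2=r .
\end{equation}
Let $\Lambda=\mathrm{diag}(\lambda_k)/(1-\beta)$. The diagonal entries of $I-\Lambda$ lie in $[\beta,2]$.

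Fix two even, smooth, compactly supported probability densities relative to the standard Gaussian measure on $\RR$, one with second moment at most $\beta$ and the other with second moment at least $2$. A product of convex combinations of these is a density $\psi$, relative to the standard Gaussian measure on $\RR^r$, with second moment matrix $I-\Lambda$. Its derivatives of order at most three are $O(1)$. (If $r=0$, take $\psi=1$.) For a standard Gaussian vector $\zeta\in\RR^Z$ we then have
\[
 \EE\,\psi(U^\top\zeta)=1,\qquad\EE\big[\zeta\zeta^\top\psi(U^\top\zeta)\big]=I-U\Lambda U^\top .
\]

Let $\varepsilon$ be uniform on $\{\pm1\}^Z$. For a unit vector $a$, the function $\Phi(z)=(a\cdot z)^2\psi(U^\top z)$ satisfies
\[
 |\partial_x^3\Phi(z)|=O\big(a_x^2|U_x|+|a_x|\,|a\cdot z|\,|U_x|^2+(a\cdot z)^2|U_x|^3\big).
\]
Replace the coordinates of $\zeta$ by those of $\varepsilon$ one at a time, expanding $\Phi$ about $0$ to second order in the coordinate being replaced. The first two moments agree, so only the remainders contribute. In a remainder, the part of $a\cdot z$ coming from the other coordinates has second moment at most $1$ and is independent of the coordinate being replaced, whose moments of order at most five are bounded. Thus, by \eqref{eq:rows},
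\[
 |\EE\Phi(\varepsilon)-\EE\Phi(\zeta)|=O\Big(\sum_x\big(a_x^2|U_x|+|a_x||U_x|^2+|U_x|^3\big)\Big)=O(\eta),
\]
uniformly in $a$. In the same way, $\EE\,\psi(U^\top\varepsilon)=1+O(\eta)$. For small $\eta$, the law on $\{\pm1\}^Z$ proportional to $\psi(U^\top\sigma)$ therefore gives a matrix $\Sigma\in\mathcal K$ with
\[
 \opn{\Sigma-(I-U\Lambda U^\top)}=O(\eta).
\]

Finally, define $E$ by $I-H=(1-\beta)\Sigma+\beta(I+E)$. It is symmetric with zero diagonal, and
\[
 \beta\opn E\le\opn{(1-\beta)U\Lambda U^\top-H}+O(\eta)\le\beta/4+O(\eta).
\]
For small $\eta$ this gives $I+E\in\mathcal K$, and hence $I-H\in\mathcal K$.
\end{proof}

\begin{theorem}[Optimal Distortion]\label{thm:main}
As $n\to\infty$,
\[
 D_n=n-(\kappa+o(1))\sqrt n .
\]
More precisely, if $0<c<\kappa$, $n$ is large and $D=n-1-\lfloor c\sqrt n\rfloor$, then $\V_Du$ is a cut metric for every weight $u$ on at most $n$ points. The asymptotic formula is unchanged if all weights of negative type are allowed as values.
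\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. For the upper bound let $W=\lfloor c\sqrt n\rfloor$, so that \eqref{eq:small} holds for large $n$. By Lemma~\ref{lem:beam}, the three bounds in Proposition~\ref{prop:excess} tend to $c^2/\kappa^2<1$, to $2c^4$ and to $0$, respectively. For large $n$, Lemma~\ref{lem:round} therefore applies to every excess matrix on at most $n$ points. By Lemma~\ref{lem:decomp}, $\V_Du$ is a cut metric.
\end{proof}

\begin{remark}\label{rem:trees}
With tree metrics as values, nothing is gained over single-linkage when $n\ge4$. The four-point condition on a $4$-cycle gives $\varphi(2)=\varphi(1)$. If $\varphi$ is constant on $\{1,\dots,L-1\}$, where $3\le L\le n-1$, the same condition on the points $0,1,2,L$ of $P_L$ gives $\varphi(L)=\varphi(1)$. The optimal distortion is thus exactly $n-1$.
\end{remark}

\section{Restricting the Morphisms}\label{sec:restrict}

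Let $D_n^{\mathrm{sur}}$ and $D_n^{\mathrm{inj}}$ be defined as $D_n$ is, with only surjective, respectively injective, non-expansive maps as morphisms. As explained in \cite[Section 4]{cgs}, these choices express consistency under quotients and under sub-sampling. Both numbers are at most $D_n$.

\subsection{Surjective maps}

\begin{proposition}\label{prop:sur}
We have $D_n^{\mathrm{sur}}=\Theta(n)$.
\end{proposition}
\begin{proof}
Let $\F$ be cut-valued and functorial for surjections, with distortion at most $D$. Regard a disconnected graph on at most $n$ vertices as a metric space by placing its components at mutual distance $n$. Let $P_{L,N}$ be $P_L$ together with enough isolated vertices to make $N$ in all, and let $p(L,N)$ be the distance that $\F$ assigns to the ends of the path.

Suppose that $m\ge2$ and $m^2L\le N\le n$. Subdivide each edge of $K_{m,m}$ into $L$ edges, and add isolated vertices to obtain a graph $G$ with $N$ vertices. Two original vertices on opposite sides are the images of the ends under a non-expansive bijection $P_{L,N}\to G$. Two on the same side are sent to the ends by a non-expansive surjection $G\to P_{2L,N'}$, which is a truncated distance function on the main component and a bijection on the isolated vertices. Here $N'\ge N-m^2L$ does not depend on the pair. Negative type, with coefficients $1$ and $-1$ on the two sides, now gives
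\[
 p(2L,N')\le\tfrac m{m-1}\,p(L,N).
\]

For large $n$, choose $k$ with $163\cdot2^k\le n<326\cdot2^k$. Starting from $N=n$, iterate with $L=2^{k-i}$ and $m=1+i^2$ for $i=k,\dots,1$. By \eqref{eq:numbers} there are enough vertices at every stage, and at the end $2^k/D\le4p(1,n)\le4$. Hence $D\ge n/1304$.
\end{proof}

\subsection{Injective maps: a polynomial lower bound}
We use recursive replacement of edges, a standard source of lower bounds for embeddings \cite{nr,lr}. For a single embedding such bounds are at most logarithmic. Functoriality makes every copy of a graph contract a pair that is known in advance, and so the losses multiply.

\begin{proposition}\label{prop:power}
Let $\mathbf C$ be a class of finite metric spaces closed under taking subspaces, let $G$ be a connected graph with $q\ge2$ edges, and let $c>1$. Suppose that, for every $\lambda>0$, each metric $\rho\le\lambda d_G$ in $\mathbf C$ satisfies $\rho(x,y)\le\lambda d_G(x,y)/c$ for some $x\ne y$. If $\F$ is defined on $\mets_{\le n}$, takes values in $\mathbf C$ and is functorial for isometric injections, then its distortion is at least $c^{-1}(n-1)^{\log c/\log q}$.
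\end{proposition}
\begin{proof}
For each $k$ with $q^k\le n-1$, we construct a connected graph $G_k$ with $q^k$ edges and vertices $s_k\ne t_k$ such that
\[
 \F d_{G_k}(s_k,t_k)\le c^{-k}\ell_k,\qquad\text{where }\ell_k=d_{G_k}(s_k,t_k).
\]
The largest such $k$ gives the result. Let $G_0$ be an edge.

To form $G_{k+1}$, replace each edge of $G$ by a copy of $G_k$ attached at $s_k$ and $t_k$. The induced metric on the vertices of $G$ is $\ell_kd_G$. Each copy of $G_k$ is isometrically embedded, since a path that leaves it at one terminal and returns at the other has length at least $\ell_k$.

Let $\rho$ be the restriction of $\F d_{G_{k+1}}$ to the vertices of $G$. Functoriality gives $\rho\le c^{-k}\ell_k$ on the edges of $G$, and so $\rho\le c^{-k}\ell_kd_G$ by the triangle inequality. The hypothesis now supplies $s_{k+1}$ and $t_{k+1}$.
\end{proof}

\begin{example}[Cut metrics and Euclidean metrics]\label{ex:k23}
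Take $G=K_{2,3}$, the five-point space of \cite[Section 3.3]{cgs}. Every cut metric satisfies the pentagonal inequality \cite{dl}: the sum of the four distances within the two sides is at most the sum of the six distances across. If $\rho\le\lambda d_G$, one of the four is therefore at most $3\lambda/2$. So for cut metrics we may take $q=6$ and $c=4/3$, which gives the exponent $0.1605\ldots$.

For Euclidean metrics take the $4$-cycle. The squared diagonals of a quadrilateral sum to at most the sum of its squared sides. So we may take $q=4$ and $c=\sqrt2$, which gives the exponent $1/4$.
\end{example}

The bound for cut metrics can be stated without reference to categories.

\begin{corollary}\label{cor:monotone}
Let $|X|=n$. Suppose that $\Phi\colon\mets_X\to\cuts_X$ preserves the pointwise order and satisfies $d/D\le\Phi(d)\le d$ for all $d$. Then $D\ge D_n^{\mathrm{inj}}\ge\frac34(n-1)^{0.16}$.
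\end{corollary}
\begin{proof}
By averaging over the permutations of $X$, we may assume that $\Phi$ commutes with them. It is then defined on every $n$-point metric space and is functorial for non-expansive bijections.

Given $(Y,d)$ with $|Y|\le n$ and a large number $M$, add $n-|Y|$ new points, each at distance $M$ from all other points. Apply $\Phi$ and restrict to $Y$. The result is non-decreasing in $M$ and lies between $d/D$ and $d$, so it converges to a cut metric $\F d$. For large $M$, a non-expansive injection extends to a non-expansive bijection of the enlarged spaces. Thus $\F$ is functorial for injections. The second inequality is Proposition~\ref{prop:power} with Example~\ref{ex:k23}.
\end{proof}

\subsection{Injective maps: a functor of sublinear distortion}
Effective resistance is of negative type \cite{kr}, and by Rayleigh's principle it decreases when conductances are added. We build a functor from it, one scale at a time.

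Let $(X,d)$ be a metric space and let $t>0$. Call $f\colon X\to\RR$ \defn{admissible} if $f(z)=f(z')$ whenever $d(z,z')=0$. Summing over unordered pairs, put
\begin{gather*}
 Q_t(f)=\sum_{0<d(z,z')\le t}\Big(\frac t{d(z,z')}\Big)^{5/2}\big(f(z)-f(z')\big)^2,\\
 R_t(x,y)=\sup\big\{(f(x)-f(y))^2:\ f\text{ admissible},\ Q_t(f)\le1\big\}\in[0,\infty].
\end{gather*}

\begin{lemma}\label{lem:resist}
If $|X|=n$, then $R_t(x,y)\ge(d(x,y)/t)^3/(288n^2)$.
\end{lemma}
\begin{proof}
By scaling, assume that $t=1$, and let $\Delta=d(x,y)>0$. Put $a_z=d(x,z)$ and $\lambda=12n/\Delta$. Let $S$ be the set of $s\in[0,\Delta]$ such that
\[
 \#\{z:|a_z-s|\le r\}\le\lambda r\qquad\text{for all }r>0 .
\]
By the Hardy--Littlewood maximal inequality on the line, with constant $3$, this condition fails on a set of measure at most $6n/\lambda$. Hence $|S|\ge\Delta/2$. The function $f(z)=|S\cap[0,a_z]|$ is admissible, and $f(y)-f(x)=|S|$.

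A pair with $\ell=a_{z'}-a_z>0$ contributes to $Q_1(f)$ only if $\ell\le d(z,z')\le1$, and it then contributes at most $\ell^{-3/2}|S\cap[a_z,a_{z'}]|$. For $s\in S$, the number of pairs with $a_z<s<a_{z'}$ and $\ell\le r$ is at most $(\lambda r)^2/4$. Writing $\ell^{-3/2}=1+\frac32\int_\ell^1r^{-5/2}dr$, we get
\[
 Q_1(f)\le\int_S\frac{\lambda^2}4\Big(1+\frac32\int_0^1r^{-1/2}\,dr\Big)ds=\lambda^2|S| .
\]
Thus $R_1(x,y)\ge|S|/\lambda^2\ge\Delta^3/(288n^2)$.
\end{proof}

\begin{theorem}\label{thm:inj}
The formula
\[
 \F d(x,y)^2=\frac25\int_0^\infty\big(1-e^{-R_t(x,y)}\big)\,t\,dt
\]
defines a functor on all finite metric spaces and injective non-expansive maps. Its values are Euclidean, and its distortion on spaces with at most $n$ points is at most $19n^{2/3}$. Consequently
\[
 \tfrac34(n-1)^{0.16}\le D_n^{\mathrm{inj}}\le19\,n^{2/3}.
\]
\end{theorem}
\begin{proof}
Pulling back along a non-expansive injection preserves admissibility and does not increase $Q_t$, because distinct pairs have distinct images. Such a map is therefore non-expansive for each $R_t$, and hence for $\F$.

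On each connected component of the graph $\{d\le t\}$, the quantity $R_t(x,y)$ is the squared Hilbert norm, dual to $Q_t$, of the functional $f\mapsto f(x)-f(y)$. Between components it is infinite. Gaussian kernels are positive semidefinite \cite{schoenberg}, so the matrix $(e^{-R_t(x,y)})$ is positive semidefinite. It follows that $1-e^{-R_t}$ is of negative type.

Write $d=d(x,y)$. For $t\ge d$ we have $R_t(x,y)\le(d/t)^{5/2}$, and so
\[
 \F d(x,y)^2\le\tfrac25\big(\tfrac12d^2+2d^2\big)=d^2 .
\]
In particular the integral converges, $(\F d)^2$ is of negative type, and $\F d$ is Euclidean. By Lemma~\ref{lem:resist}, $R_t(x,y)\ge1$ for $0<t\le t_0=d/(288n^2)^{1/3}$. Hence
\[
 \F d(x,y)^2\ge\tfrac15(1-e^{-1})\,t_0^2\ge\big(d/(19n^{2/3})\big)^2 .
\]
The lower bound on $D_n^{\mathrm{inj}}$ is contained in Corollary~\ref{cor:monotone}.
\end{proof}

\subsection{Discussion: Consistency and accuracy}
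The optimal distortion of a cut-valued functor on at most $n$ points depends on the morphisms as follows. The first line is \cite{bourgain,llr}, after averaging over symmetries.
\begin{center}
\begin{tabular}{ll}
\textbf{Morphisms}&\textbf{Optimal distortion}\\
isometric bijections&$\Theta(\log n)$\\
non-expansive injections&between $\Omega(n^{0.16})$ and $O(n^{2/3})$\\
non-expansive surjections&$\Theta(n)$\\
all non-expansive maps&$n-(\kappa+o(1))\sqrt n$
\end{tabular}
\end{center}

Proposition~\ref{prop:power} uses only invariance under isometries and the requirement that adding data points never increases an output distance. Coester and Huang \cite{ch} impose the latter requirement on online embeddings and achieve distortion $O(\log^2n)$ with random ultrametrics, whose expectations are cut metrics. Their output depends on the order in which the points arrive. Our bound shows that polylogarithmic distortion is impossible if the expected distances are to depend only on the metric space seen so far. The proposition may also be compared with the dichotomy of Mendel and Naor \cite[Theorem 1.6]{mn-cotype}. If some graph fails to embed almost isometrically in a target class, their theorem forces distortion at least a power of $\log n$, whereas for functors one gets a power of $n$.

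We have not determined the exponent of $D_n^{\mathrm{inj}}$, and we see no reason to expect either of our two exponents to be sharp.

\begin{thebibliography}{99}

\bibitem{alon} N.~Alon. An extremal problem for sets with applications to graph theory. \emph{J. Combin. Theory Ser. A}, 40:82--89, 1985.

\bibitem{bd} H.-J. Bandelt and A.~W.~M. Dress. A canonical decomposition theory for metrics on a finite set. \emph{Adv. Math.}, 92:47--105, 1992.

\bibitem{bourgain} J.~Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel J. Math.}, 52:46--52, 1985.

\bibitem{buneman} P.~Buneman. The recovery of trees from measures of dissimilarity. In \emph{Mathematics in the Archaeological and Historical Sciences}, pages 387--395. Edinburgh University Press, 1971.

\bibitem{cm} G.~Carlsson and F.~M\'emoli. Classifying clustering schemes. \emph{Found. Comput. Math.}, 13:221--252, 2013.

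\bibitem{chatterjee} S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 34:2061--2076, 2006.

\bibitem{ch} C.~Coester and Y.~Huang. Online monotone metric embeddings. arXiv:2604.27059, 2026.

\bibitem{cghs} J.~Culbertson, D.~P. Guralnik, J.~Hansen, and P.~F. Stiller. Consistency constraints for overlapping data clustering. arXiv:1608.04331, 2016.

\bibitem{cgs} J.~Culbertson, D.~P. Guralnik, and P.~F. Stiller. Functorial hierarchical clustering with overlaps. arXiv:1609.02513, 2016.

\bibitem{dl} M.~Deza and M.~Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.

\bibitem{dm} M.~Deza and H.~Maehara. Metric transforms and Euclidean embeddings. \emph{Trans. Amer. Math. Soc.}, 317:661--671, 1990.

\bibitem{frankl} P.~Frankl. An extremal problem for two families of sets. \emph{European J. Combin.}, 3:125--127, 1982.

\bibitem{js} N.~Jardine and R.~Sibson. \emph{Mathematical Taxonomy}. Wiley, 1971.

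\bibitem{kr} D.~J. Klein and M.~Randi\'c. Resistance distance. \emph{J. Math. Chem.}, 12:81--95, 1993.

\bibitem{krivine} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.}, 31:16--30, 1979.

\bibitem{lr} J.~R. Lee and P.~Raghavendra. Coarse differentiation and multi-flows in planar graphs. \emph{Discrete Comput. Geom.}, 43:346--362, 2010.

\bibitem{llr} N.~Linial, E.~London, and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15:215--245, 1995.

\bibitem{mn-cotype} M.~Mendel and A.~Naor. Metric cotype. \emph{Ann. of Math.}, 168:247--298, 2008.

\bibitem{mn-transforms} M.~Mendel and A.~Naor. A note on dichotomies for metric transforms. arXiv:1102.1800, 2011.

\bibitem{nr} I.~Newman and Y.~Rabinovich. A lower bound on the distortion of embedding planar metrics into Euclidean space. \emph{Discrete Comput. Geom.}, 29:77--81, 2003.

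\bibitem{schoenberg} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44:522--536, 1938.

\end{thebibliography}

\end{document}
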